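# Resolution of Remnant Control of Preisach Hysteresis Operators with Quantized Pulse Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the remnant of a Preisach operator can be set when the pulse amplitudes are restricted to $N$ equally spaced levels of each polarity. One pulse after a reset leaves a worst-case error of order $1/N$, and $k$ pulses cannot do better than order $N^{-k}$. For fixed $k$, and uniformly over targets in compact subsets of the open remnant range, we show that the error $O(N^{-k+\varepsilon})$ is attainable in two cases. The first is every smooth nonnegative weight that vanishes to infinite order on the threshold axes. The second is, almost surely, a small random power-series perturbation of any positive $C^1$ weight. We also prove that a positive analytic weight admits every power of $1/N$, each with a number of pulses independent of $N$, if and only if it is not a polynomial.

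**Index terms.** Hysteresis, Preisach operator, remnant control, quantization, Diophantine inequalities.

## I. Introduction

A hysteretic actuator retains part of its displacement after its input has been removed. This residual output, the remnant, allows a position to be held without power, as in the deformable mirror of [1]. The standard model is the Preisach operator, a weighted superposition of relays whose memory is a staircase in the plane of switching thresholds [2].

Several control laws steer the remnant to a desired value. Vasquez-Beltran, Jayawardhana and Peletier [3] correct the pulse amplitude in proportion to the remnant error. Keulen and Jayawardhana [4] study the remnant as a function of the amplitude of one pulse, and apply Newton and secant iterations to this remnant curve, with a reset before each trial. Both works treat the amplitude as a real number. A digital driver, however, offers only $N$ levels of each polarity. A law that ends with one pulse after a reset then has a worst-case error of order at least $1/N$, however long it iterates.

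Finitely many input levels have been considered in hysteresis inversion, for example in the closest-match algorithm [5]. The work closest to ours is that of Tan, Baras and Krishnaprasad [6]. They treat a discretized Preisach operator as a finite state machine and compute an optimal input for a desired output value. We know of no earlier result on how the best attainable error depends jointly on the number of levels, the number of pulses and the weight.

In this paper we study this dependence through the resolution exponent $r_k(w)$. It is the supremum of all $r$ such that $k$ quantized pulses reach every target, away from the ends of the range, within $O(N^{-r})$. Counting gives $r_k\le k$. We prove the following.

1. If $w$ is smooth, nonnegative and vanishes to infinite order on both threshold axes, then $r_k=k$. A greedy law attains this using only the sign of the error (Theorem 4.1).
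2. A small random power-series perturbation of any positive $C^1$ weight almost surely has $r_k=k$ for all $k$ (Theorem 4.3). Asymptotically, each pulse then adds as many correct bits as the driver has.
3. Every positive analytic weight that is not a polynomial has $r_k\ge\lfloor\sqrt k/4\rfloor$, while polynomial weights have bounded exponents. A positive polynomial of degree $d$ with rational coefficients has $r_k=d+2$ for all large $k$ (Theorem 5.2).

The constant weight, which is used in the simulations of [4] and is ideal for Newton's method, thus has the worst limiting resolution among positive analytic weights.

The proofs borrow from number theory. The greedy law resembles the use of diminishing ranges in Waring's problem, and the third result uses the Davenport–Heilbronn form of the circle method [7]. The second is analogous to optimal density theorems for generic polynomials [8]–[10]. We share the second-moment approach of [9], [10]. Those works average over a group action, which we replace by independent local perturbations of the weight.

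Section II formulates the problem and Section III gives elementary bounds. Sections IV and V contain the main results, and Section VI gives an example.

## II. Preisach operators and the quantized remnant control problem

Let $Q=[0,1]^2$, and let $\Pi_D$ be the space of real polynomials in two variables of degree at most $D$. A function is *positive* if it is strictly positive on $Q$, and *analytic* if it is real-analytic on a neighborhood of $Q$. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$. Implied constants never depend on $N$, which is always taken sufficiently large.

### A. The Preisach operator at zero input

A relay with thresholds $\beta\le\alpha$ switches to $+1$ when the input exceeds $\alpha$, and to $-1$ when the input falls below $\beta$. The Preisach output is the integral of the relay states against a density $\mu(\alpha,\beta)$. We normalize the maximal amplitude to $1$ and assume that $\mu$ is supported in $|\alpha|,|\beta|\le1$.

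At zero input, only the relays with $(a,b):=(\alpha,-\beta)\in Q$ depend on the past. Let $S\subset Q$ be the set of those in state $+1$. A *pulse* goes monotonically from zero to its amplitude and back. For $A\ge0$, pulses of amplitude $A$ and $-A$ act by
$$S\mapsto S\cup\{a<A\},\qquad S\mapsto S\setminus\{b<A\},\tag{1}$$
respectively. The pulse $-1$ is the *reset*: it empties $S$, up to a null set.

Put $w(a,b)=2\mu(a,-b)$. We call $w$ the *weight* and assume that it is continuous, nonnegative and not identically zero. Measured from the reset state, the remnant is $\iint_S w$. The Everett function is
$$F_w(a,b)=\int_0^a\!\!\int_0^b w(a',b')\,db'\,da',$$
and the remnant range is $[0,Y]$ with $Y=F_w(1,1)$.

### B. The quantized remnant control problem

Let $R_k(N,w)$ be the set of remnants produced by a reset followed by $k$ pulses with amplitudes in $\{j/N:j\in\mathbb Z,\ |j|\le N\}$. The amplitude zero is allowed, so these sets increase with $k$. For a compact interval $J\subset(0,Y)$ of targets, let
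$$\Delta_k(N,J)=\max_{y\in J}\operatorname{dist}\big(y,R_k(N,w)\big).$$
The *resolution exponent* is
$$r_k(w)=\sup\{r:\ \Delta_k(N,J)=O(N^{-r})\text{ for every such }J\}.$$
It is nondecreasing in $k$. The remnant curve $A\mapsto F_w(A,1)$ is Lipschitz, so $r_1(w)\ge1$.

## III. The remnant of a pulse train and its properties

We first extend the remnant curve to several pulses. Let
$$C_k=\{c\in(0,1)^k:\ c_{i+2}<c_i\text{ for }1\le i\le k-2\},$$
and set $c_0=1$ and $c_{k+1}=0$. Define
$$z_i(c)=\begin{cases}(c_i,c_{i-1}),& i\text{ odd},\\ (c_{i-1},c_i),& i\text{ even}.\end{cases}$$
We call $z_1,\dots,z_k$ the *corners* of $c$. A *grid point* is a point whose coordinates lie in $N^{-1}\mathbb Z$. Formula (2) below is the classical Everett representation [2].

**Proposition 3.1.** *For $c$ in the closure of $C_k$, a reset followed by the pulses $c_1,-c_2,c_3,\dots$ gives the remnant*
$$\rho_w(c)=\sum_{i=1}^k(-1)^{i+1}F_w(z_i(c)).\tag{2}$$
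*The image $\rho_w(C_k)$ contains $(0,Y)$. If $w$ is positive, then $(-1)^{i+1}\partial_i\rho_w>0$ on $C_k$ for every $i$.*

*Proof.* By (1) and the inequalities $c_{i+2}\le c_i$, pulse $i$ switches exactly the rectangle with opposite vertices $0$ and $z_i$. This gives (2).

The set $C_k$ is convex. Its closure contains $(0,\dots,0)$ and $(1,0,\dots,0)$, where $\rho_w$ equals $0$ and $Y$. This proves the second claim.

Finally, $(-1)^{i+1}\partial_i\rho_w$ is the integral of $w$ along the segment from $z_i$ to $z_{i+1}$, whose length is $c_{i-1}-c_{i+1}>0$. ∎

The next proposition gives two obstructions to high resolution.

**Proposition 3.2.** *Every weight satisfies $r_k(w)\le k$. If $w$ is a polynomial of degree $d$, then for all $k$*
$$r_k(w)\le \tfrac13(d+1)(d+2)(d+3).$$
*If moreover $w$ is a real multiple of a polynomial with rational coefficients, then $r_k(w)\le d+2$.*

*Proof.* Intervals of radius $\Delta_k$ around the points of $R_k$ cover $J$. Hence $\Delta_k\ge |J|/(2\,\#R_k)$. The first claim follows from $\#R_k\le(2N+1)^k$.

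For a polynomial, write $w=\sum\theta_{ij}\,ij\,a^{i-1}b^{j-1}$, summed over $i,j\ge1$ with $i+j\le d+2$. Every reachable $S$ is a union of grid cells. Its remnant is therefore $\sum\theta_{ij}m_{ij}N^{-i-j}$ with integers $0\le m_{ij}\le N^{i+j}$. Thus $\#R_k\lesssim N^E$, where
$$E=\sum_{n=2}^{d+2}n(n-1)=\tfrac13(d+1)(d+2)(d+3).$$
In the last case, all $\theta_{ij}$ are integer multiples of one number $\theta>0$, so $R_k\subset\theta N^{-d-2}\mathbb Z$. ∎

A first gain over one pulse comes from switching a thin strip along an axis.

**Proposition 3.3.** *If $w$ is positive, then $\Delta_3(N,J)=O(N^{-2})$. In particular, a constant weight has $r_k=2$ for all $k\ge3$.*

*Proof.* Let $0<w_-\le w\le w_+$ and $y\in J$. Take the least grid value $c_1$ with $F_w(c_1,1)\ge y$. The overshoot is at most $w_+/N$, and $c_1\ge y/w_+$.

Put $c_2=B/N$ with $B=\lceil w_+^2/(w_-\min J)\rceil$. Then $F_w(c_1,c_2)\ge w_+/N$. As $c_3$ runs over the grid from $0$ to $c_1$, the remnant (2) rises from at most $y$ to at least $y$, in steps of at most $Bw_+N^{-2}$. The last claim follows from Proposition 3.2. ∎

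## IV. Weights with optimal resolution

### A. A greedy law

Given $y\in[0,Y]$, put $e_0=y$ and define successively
$$c_i=\text{the least value in }\{0,\tfrac1N,\dots,1\}\text{ with }F_w(z_i)\ge e_{i-1},\qquad e_i=F_w(z_i)-e_{i-1}.\tag{3}$$
Each pulse thus crosses the target by as little as possible.

**Theorem 4.1.** *Let the weight $w\in C^\infty(Q)$ vanish with all its derivatives on $\{a=0\}\cup\{b=0\}$. For every $k$ and $\varepsilon>0$, the law (3) gives*
$$|\rho_w(c_1,\dots,c_k)-y|=O(N^{-k+\varepsilon})$$
*uniformly in $y\in[0,Y]$. Hence $r_k(w)=k$.*

*Proof.* The value $c_1$ exists because $y\le Y$. For $i\ge2$, the choice $c_i=c_{i-2}$ would give $z_i=z_{i-1}$, and $F_w(z_{i-1})=e_{i-1}+e_{i-2}\ge e_{i-1}$. So $c_i$ exists and $c_i\le c_{i-2}$. The sum (2) telescopes to $y+(-1)^{k+1}e_k$.

Fix $n\ge2$. Let $g$ be $F_w$ as a function of one variable, with the other frozen, extended by zero to negative arguments. It is smooth and nondecreasing on $(-\infty,1]$. The Landau–Kolmogorov inequality on a half-line [11] states that
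$$\|g'\|_\infty\le C_n\|g\|_\infty^{1-1/n}\|g^{(n)}\|_\infty^{1/n}.$$
Applied on $(-\infty,t]$, it gives $g'(t)\lesssim g(t)^{1-1/n}$, uniformly in the frozen variable.

If $c_i=0$, then $e_i=0$. Otherwise, minimality of $c_i$ gives
$$e_i\le g(c_i)-g(c_i-1/N)\lesssim N^{-1}(e_i+e_{i-1})^{1-1/n}.$$
Treating the cases $e_i\le e_{i-1}$ and $e_i>e_{i-1}$ separately, we obtain
$$e_i\lesssim N^{-1}e_{i-1}^{1-1/n}+N^{-n}.$$
By induction, $e_k\lesssim N^{-n(1-(1-1/n)^k)}$. This exponent tends to $-k$ as $n\to\infty$. ∎

Products of log-normal densities in $a$ and $b$ satisfy the hypothesis. The law can also be run without knowing $w$: raise the amplitude one level at a time until the error vanishes or changes sign, then reverse the polarity. This takes at most $kN$ trial pulses and no further reset, because the last pulse of each run wipes out the preceding ones.

### B. Generic positive weights

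For a positive weight, any pulse that changes the state changes the remnant by at least a constant times $N^{-2}$. Higher accuracy must therefore come from cancellation between pulses. The next lemma shows that a small random affine perturbation produces such cancellation.

**Lemma 4.2.** *Fix $k\ge2$, $0<\varepsilon<1$ and $K\ge1$, and put*
$$h=N^{-\varepsilon/(6k)},\qquad \delta=N^{-k+\varepsilon}.$$
*Let $\hat c\in\mathbb R^k$ be a grid point. On the box $|c-\hat c|_\infty\le h$, let $\rho$ be a $C^2$ function with first and second partial derivatives bounded by $K$ and with $\partial_1\rho\ge1/K$. Suppose $|\rho(\hat c)-y|\le Kh^2$. Let $U_1,\dots,U_k$ be independent and uniform on $[-h^2,h^2]$. Then, with probability $1-O(h)$, some grid point $c$ of the box satisfies*
$$\Big|\rho(c)+U_1+\sum_{i=2}^kU_i(c_i-\hat c_i)-y\Big|\le\delta.$$
*The implied constant depends only on $k,\varepsilon,K$.*

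*Proof.* We may assume $\hat c=0$ and $y=0$. Put $H=\lceil h^{-4}\rceil$ and $\ell=1/(hN)$, so that $\ell\le h^2$. Let $X$ be the set of $x=(x_2,\dots,x_k)\in(H/N)\mathbb Z^{k-1}$ with $|x|_\infty\le h^2$. Then $\#X\gtrsim(h^6N)^{k-1}$.

For $x\in X$, let $S_x$ be the union of the closed intervals of radius $\delta$ centered at the points $-\rho(n/N,x)$, $|n|\le hN$. With $g=\partial_1\rho(0)$, consecutive centers are $(g/N)(1+O(h))$ apart. The intervals are disjoint because $\delta=o(1/N)$. Since $\rho(0,x)=O(h^2)$, the centers extend beyond both ends of $[-h/(2K),h/(2K)]$. Every subinterval $I$ of this range with $|I|\ge\ell$ therefore satisfies
$$|S_x\cap I|=q|I|(1+O(h)),\qquad q:=2\delta N/g.\tag{4}$$

Put $t_x=U_1+\sum_{i\ge2}U_ix_i$, which is $O(h^2)$, and let $E_x$ be the event $t_x\in S_x$. It suffices that some $E_x$ occurs. Conditioning on $U_2,\dots,U_k$ and using (4), we get
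$$\mathbb P(E_x)=q(1+O(h)).$$

For $x\ne x'$, choose $i$ with $|x_i-x_i'|\ge H/N$, and condition on all $U_j$ with $j\notin\{1,i\}$. The pair $(t_x,t_{x'})$ is then uniform on a parallelogram of perimeter $O(h^2)$ and area
$$4h^4|x_i-x'_i|\ge4/N.$$
Tile the plane by axis-parallel squares of side $\ell$. Those meeting the boundary of the parallelogram have total area $O(h^2\ell)=O(h/N)$. Applying (4) in both coordinates on each square that meets the parallelogram gives
$$\mathbb P(E_x\cap E_{x'})\le q^2(1+O(h)).$$

Let $Z$ be the number of events $E_x$ that occur. Then
$$\mathbb EZ\gtrsim\delta N(h^6N)^{k-1}=h^{-6},\qquad \operatorname{Var}Z\le\mathbb EZ+O(h)(\mathbb EZ)^2.$$
Chebyshev's inequality yields $\mathbb P(Z=0)=O(h)$. ∎

A failure probability of $O(h)$ is too large to handle all targets at once. We reduce it by running many independent trials at staircases with distinct corners.

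**Theorem 4.3.**

*(i) For every $k\ge1$ and $0<\varepsilon<1$ there is a degree $D$ such that, for every $w_0\in C^1(Q)$, Lebesgue-almost every positive $w\in w_0+\Pi_D$ satisfies $r_k(w)\ge k-\varepsilon$.*

*(ii) Let $w_0\in C^1(Q)$ be positive. Let $\tau_{ij}>0$, $i,j\ge0$, satisfy $\sum\tau_{ij}<\min w_0$ and $\sum(i+j)\tau_{ij}<\infty$. If the $\theta_{ij}$ are independent and uniform on $[-\tau_{ij},\tau_{ij}]$, then almost surely*
$$r_k\Big(w_0+\sum_{i,j\ge0}\theta_{ij}a^ib^j\Big)=k\qquad\text{for all }k.$$

*Proof.* For (i) we may assume $k\ge2$. Take $h,\delta$ as in Lemma 4.2 and put
$$T=\lceil 6k(k+2)/\varepsilon\rceil,\qquad D=2kT^2.$$
Then $h^T\le N^{-k-2}$.

Fix a positive $w^*\in w_0+\Pi_D$ and a target $y^*$ in its open remnant range. We will find open neighborhoods $W\subset w_0+\Pi_D$ of $w^*$ and $I$ of $y^*$ such that almost every $w\in W$ satisfies
$$\sup_{y\in I}\operatorname{dist}(y,R_k(N,w))\le3\delta\quad\text{for all large }N.\tag{5}$$
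This proves (i). Indeed, countably many sets $W\times I$ cover all pairs $(w^*,y^*)$, and finitely many of them cover any compact set $\{w\}\times J$.

*Step 1: staircases with distinct corners.* By Proposition 3.1, the level set $\{\rho_{w^*}=y^*\}\subset C_k$ is a nonempty hypersurface whose normal has no zero entry. Since $k\ge2$, it has a tangent vector with no zero entry. It therefore contains a short curve along which every coordinate is strictly monotone.

The corners of any single $c\in C_k$ are distinct, because $c_{i-1}+c_i$ strictly decreases in $i$. Hence $T$ distinct, sufficiently close points of the curve have $kT$ distinct corners.

Choose small closed balls $V_1,\dots,V_T\subset C_k$ around these points. We take them so small that, for any choice of one point from each ball, the $kT$ corners are uniformly separated from each other and from the axes.

Since $\partial_1\rho_{w^*}>0$, we can choose bounded $W$ and $I$ with two properties. The weights in $W$ are uniformly positive. For all $(w,y)\in W\times I$ and all $t$, the equation $\rho_w=y$ has a solution in the ball concentric with $V_t$ of half its radius.

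*Step 2: independent perturbations.* Fix $y\in I$. Using monomial coefficients as coordinates, tile $w_0+\Pi_D$ by cubes of side $h^2$, and let $\Gamma$ be a cube meeting $W$. Round the $T$ solutions for one weight in $\Gamma\cap W$ to grid points $\hat c^t\in V_t$. Then
$$|\rho_w(\hat c^t)-y|\lesssim h^2\quad\text{for all $w$ within $O(h^2)$ of }\Gamma.\tag{6}$$

For each corner $z=z_i(\hat c^t)$, define
$$\Phi(a,b)=ab\prod_{z'\ne z}|(a,b)-z'|^{2T},\qquad
\lambda(a,b)=\begin{cases}1,&i=1,\\ a-\hat c_i^t,&i\ge3\text{ odd},\\ \hat c_i^t-b,&i\text{ even}.\end{cases}$$
The product runs over the other $kT-1$ corners, and the norm is Euclidean. Let $P_{t,i}$ be $\Phi$ times the Taylor polynomial of degree $T-1$ of $\lambda/\Phi$ at $z$.

The polynomial $P_{t,i}$ has degree at most $D+2$, and its coefficients are uniformly bounded by Step 1. It vanishes to order at least $T$ at every other corner, and $P_{t,i}-\lambda$ does so at $z$. It also vanishes on both axes, so it is the Everett function of $p_{t,i}:=\partial_a\partial_bP_{t,i}\in\Pi_D$.

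Let $p_U=\sum_{t,i}U_{t,i}p_{t,i}$, where the $U_{t,i}$ are independent and uniform on $[-h^2,h^2]$. By (2), for $|c-\hat c^t|_\infty\le h$,
$$\rho_{w+p_U}(c)=\rho_w(c)+U_{t,1}+\sum_{i=2}^kU_{t,i}(c_i-\hat c_i^t)+O(h^T).\tag{7}$$
The error term is at most $\delta$ for large $N$. For $w$ as in (6), Lemma 4.2 applies to $\rho_w$ at each $\hat c^t$. The $T$ applications involve disjoint sets of random variables, so
$$\mathbb P\big(\operatorname{dist}(y,R_k(N,w+p_U))>2\delta\big)\lesssim h^T.\tag{8}$$

*Step 3: all targets and all large $N$.* Let
$$B=\{w\in W:\operatorname{dist}(y,R_k(N,w))>2\delta\}.$$
The coefficients of $p_U$ are $O(h^2)$. Translation invariance, Fubini's theorem and (8) therefore give
$$|B\cap\Gamma|=\int\mathbb P(w+p_U\in B\cap\Gamma)\,dw\lesssim h^T|\Gamma|.$$
Summing over the cubes gives $|B|\lesssim N^{-k-2}$, uniformly in $y\in I$.

Take the union of these sets over an $N^{-k}$-net of $I$ with $O(N^k)$ points. Its measure is $O(N^{-2})$, which is summable in $N$. The Borel–Cantelli lemma gives (5).

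For (ii), condition on the $\theta_{ij}$ with $i+j>D$ and absorb their terms into $w_0$. The remaining coefficients have a density on $\Pi_D$, so (i) applies. Intersect the resulting events over all $k$ and all $\varepsilon=1/2,1/3,\dots$, and use Proposition 3.2. ∎

## V. Analytic weights

Theorem 4.3 says nothing about a prescribed weight, such as a given Gaussian. To treat those, we use three published estimates. Write $\mathrm e(t)=e^{2\pi\mathrm it}$. In (E1) and (E2), $n$ runs over the integers in $[-M,M]$, where $M\ge1$, and the hypotheses on the real function $g$ hold on that interval.

**(E1)** (Kusmin–Landau [12, Thm. 2.1].) If $g'$ is monotone and $0<\lambda\le|g'|\le1/2$, then $|\sum\mathrm e(g(n))|\lesssim1/\lambda$.

**(E2)** (van der Corput [13, Thms. 5.9, 5.11, 5.13].) If $j\ge2$, $g\in C^j$ and $|g^{(j)}|\asymp\lambda$, then, with $\kappa=1/(2^j-2)$,
$$M^{-1}\Big|\sum\mathrm e(g(n))\Big|\lesssim\lambda^{\kappa}+\big(M^{4-2^{3-j}}\lambda\big)^{-\kappa}.$$

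**(E3)** (Vinogradov's mean value theorem, in the sharp form of [14].) Let $u=L(L+1)/2$ and $\eta>0$. The system $\sum_{l=1}^u(n_l^j-\tilde n_l^j)=0$, $1\le j\le L$, has $O_{L,\eta}(M^{u+\eta})$ integer solutions in $[-M,M]^{2u}$. The usual range of positive integers gives this form by translation invariance.

**Lemma 5.1.** *Fix an integer $r\ge2$ and numbers $K\ge1$ and $0<\theta\le1/4$. Put*
$$u=r(2r+1),\qquad s=2u+1,\qquad M=\lfloor N^{(r+1)/(2r+1)}\rfloor.$$
*Let $f_1,\dots,f_s\in C^{2r+1}[-M/N,M/N]$ satisfy $f_i(0)=0$ and*
$$|f_i^{(j)}|\le K\quad(1\le j\le2r+1),\qquad |f_i^{(j)}|\ge1/K\quad(1\le j\le r).$$
*If $N\ge N_0(r,K,\theta)$ and $|y|\le K/N$, then there are integers $|n_i|\le M$ with*
$$\Big|\sum_{i=1}^s f_i(n_i/N)-y\Big|\le N^{-r+3\theta}.$$

*Proof.* Choose the $n_i$ independently and uniformly. Let
$$X=\sum_i f_i(n_i/N),\qquad \varphi_i(\xi)=\mathbb E\,\mathrm e(\xi f_i(n_i/N)),\qquad \varphi=\prod_i\varphi_i.$$
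For $\omega>0$, Fourier inversion gives
$$p(\omega):=\mathbb E\,\omega^{-1}e^{-\pi(X-y)^2/\omega^2}=\int_{\mathbb R}\varphi(\xi)\,\mathrm e(-\xi y)\,e^{-\pi\omega^2\xi^2}d\xi.$$
Put $\delta=N^{-r+2\theta}$, so that $\delta\le1/N$. We will show that
$$p(1/N)\gtrsim N/M,\qquad p(\delta)-p(1/N)=o(N/M).\tag{9}$$
This suffices. If the lemma failed, we would have $p(\delta)\le\delta^{-1}e^{-\pi N^{2\theta}}\to0$, contradicting (9).

*The coarse scale.* With probability bounded below, $|n_i|\le M/(2sK^2)$ for all $i\ge2$. These terms then contribute at most $M/(2KN)$ in absolute value. The values $f_1(n_1/N)$ cross $[-M/(KN),M/(KN)]$ in steps of at most $K/N$. So some $n_1$ gives $|X-y|\le K/N$. Hence $\mathbb P(|X-y|\le K/N)\gtrsim1/M$, which proves the first part of (9).

*Low and high frequencies.* For $|\xi|\le N/(2K)$, (E1) gives $|\varphi_i(\xi)|\lesssim\min\{1,N/(M|\xi|)\}$. The two Gaussian factors in $p(\delta)-p(1/N)$ differ by at most $\pi\xi^2/N^2$. This range therefore contributes $O(N/M^3)$. The range $|\xi|\ge N^{r-\theta}$ contributes $o(1)$, because $\delta|\xi|\ge N^\theta$ there.

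*A pointwise bound in the remaining range.* Let $j\in\{2,\dots,r\}$ be least with $|\xi|\le N^{j-\theta}$. The $j$th derivative of $n\mapsto\xi f_i(n/N)$ has size $\lambda=|\xi|N^{-j}\le N^{-\theta}$.

If $j=2$, then $\lambda\gtrsim1/N$, so $M^2\lambda\gtrsim N^{1/(2r+1)}$. If $j\ge3$, then $\lambda\ge N^{-5/4}$, so $M^3\lambda\gtrsim N^{1/4}$. In both cases (E2) gives
$$|\varphi_i(\xi)|\lesssim N^{-\sigma}\tag{10}$$
for some $\sigma=\sigma(r,\theta)>0$.

*A mean value bound.* The nonnegative function $|\varphi_i|^{2u}$ is the characteristic function of
$$Z=\sum_{l=1}^u\big(f_i(n_l/N)-f_i(\tilde n_l/N)\big),$$
where all $2u$ integers are independent and uniform in $[-M,M]$. The Fourier transform of $(1-2N^r|t|)_+$ is nonnegative, and is $\gtrsim N^{-r}$ on $|\xi|\le N^r$. Hence
$$\int_{|\xi|\le N^r}|\varphi_i|^{2u}d\xi\lesssim N^r\,\mathbb P(|Z|\le N^{-r}).$$

Let $m_j=\sum_l(n_l^j-\tilde n_l^j)$, so that $m_j=O(M^j)$. Since $(M/N)^{2r+1}\le N^{-r}$, Taylor's theorem gives
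$$Z=\sum_{j=1}^{2r}\frac{f_i^{(j)}(0)}{j!}\,m_jN^{-j}+O(N^{-r}).$$

We count the vectors $m=(m_1,\dots,m_{2r})$ compatible with $|Z|\le N^{-r}$. Choose $m_{r+1},\dots,m_{2r}$ freely, and then $m_1,\dots,m_r$ in order. When $m_j$ with $j<r$ is chosen, the undetermined later terms and the error total $O((M/N)^{j+1})$. As $M^2\gtrsim N$, this leaves $O(M^{j+1}/N)$ choices for $m_j$. Finally, $m_r$ has $O(1)$ choices. The total is $O(M^{u-1}N^{1-r})$.

The vector $m$ is a difference of two independent, identically distributed vectors. By the Cauchy–Schwarz inequality, no value is more probable than $0$. By (E3) with $L=2r$, each value thus has probability $O(M^{-u+\eta})$. Therefore
$$\int_{|\xi|\le N^r}|\varphi_i|^{2u}d\xi\lesssim M^\eta\,N/M.\tag{11}$$

Apply (10) to $\varphi_s$, and Hölder's inequality with (11) to the other $2u$ factors. The remaining range contributes $O(N^{-\sigma}M^\eta N/M)$. Taking $\eta<\sigma$ completes the proof of (9). ∎

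To apply the lemma, we move several corners of the staircase independently along lattice directions.

**Theorem 5.2.** *Let $w$ be positive and analytic. Let $d$ be its degree if it is a polynomial, and $d=\infty$ otherwise. Then*
$$r_k(w)\ge\min\{d+2,\ \lfloor\sqrt k/4\rfloor\}.\tag{12}$$
*Consequently:*

*(i) $r_k(w)\to\infty$ as $k\to\infty$ if and only if $w$ is not a polynomial.*

*(ii) If $w$ is a polynomial with rational coefficients, then $r_k(w)=d+2$ for all $k\ge16(d+2)^2$.*

*(iii) $\sup_kr_k(w)=2$ if $w$ is constant, and $\sup_kr_k(w)\ge3$ otherwise.*

*Proof.* Fix an integer $r$ with $2\le r\le d+2$. Take $s$ as in Lemma 5.1 and put
$$k=3s-1=12r^2+6r+2\le16r^2.$$
Since the exponents are at least $1$ and nondecreasing in $k$, (12) follows once we show $r_k(w)\ge r$.

Fix $y^*\in(0,Y)$ and $c^*\in C_k$ with $\rho_w(c^*)=y^*$. Freeze $c_3,c_6,\dots,c_{3s-3}$, and group the other coordinates into pairs $x_i=(c_{3i-2},c_{3i-1})$. Each term of (2) involves only two consecutive coordinates, so
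$$\rho_w(c)=\sum_{i=1}^sG_i(x_i).$$
Here $G_i$ is analytic on a small disc around $x_i^*$. Its gradient is nonzero by Proposition 3.1, and its mixed second derivative is $\pm w(z_{3i-1})$.

Since $r-2\le d$, the function $G_i$ is not a polynomial of degree less than $r$. Its $r$th differential is therefore a nonzero form at some point. Choose $v_i\in\mathbb Z^2$ on which this form does not vanish. Then none of the directional derivatives $\partial_{v_i}^jG_i$, $1\le j\le r$, vanishes identically. By analyticity, all of them are nonzero on an open dense subset $O_i$ of the disc.

We next arrange that $x_i^*\in O_i$ for all $i$, without changing $\rho_w(c^*)$. The maps $G_1,G_2$ are open. Thus $G_1(O_1)$ and $G_2(O_2)$ are open and dense in open intervals $I_1\ni G_1(x_1^*)$ and $I_2\ni G_2(x_2^*)$. Two open dense subsets of an interval intersect, so
$$G_1(O_1)+G_2(O_2)=I_1+I_2.$$
We may therefore move $x_3^*,\dots,x_s^*$ slightly into their sets $O_i$, and restore the value $y^*$ with points of $O_1$ and $O_2$. Call the new point $c^*$ again.

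On a small neighborhood of $c^*$ in $C_k$, with the frozen coordinates also allowed to vary, the derivatives $\partial_{v_i}^jG_i$, $1\le j\le r$, are bounded away from zero. For $y$ near $y^*$, solve $\rho_w=y$ by adjusting $c_1$, and round the solution to a grid point $\hat c$. Then $\rho_w(\hat c)=y+O(1/N)$.

Using the frozen coordinates of $\hat c$, put
$$f_i(t)=G_i(\hat x_i+tv_i)-G_i(\hat x_i).$$
Lemma 5.1 applies to these functions and the target $y-\rho_w(\hat c)$, with $K$ independent of $N$ and $y$. The resulting pairs $\hat x_i+n_iv_i/N$ define a grid point of $C_k$ whose remnant is within $N^{-r+3\theta}$ of $y$.

Finitely many such neighborhoods of targets cover $J$, and $\theta$ is arbitrarily small. Hence $r_k(w)\ge r$. Claims (i)–(iii) follow from (12) and Propositions 3.2 and 3.3. ∎

For $w\in C^\infty(Q)$ and exact measurements, these resolutions do not require prior knowledge of $w$. At a grid point, $F_w(a,b)$ is the decrease in remnant caused by the last pulse of the train $-1,a,-b$. For any small $\eta>0$, measuring it on a subgrid of spacing $\asymp N^{-\eta}$ takes $O(N^{2\eta})$ pulses. Local tensor-product interpolation of fixed degree at least $k/\eta$ then recovers $F_w$ within $O(N^{-k})$. After this single calibration, an offline search in (2) attains the error $\Delta_k(N,J)+O(N^{-k})$ for every target in $J$.

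## VI. Numerical example

The cancellation between pulses can be seen in exact arithmetic. Take $w(a,b)=1+2a$, so that $F_w=(a+a^2)b$ and $Y=2$. Let $N=100$ and $y=1$. Formula (2) gives the following values.

| Pulses after the reset | Remnant |
|---|---|
| $0.62$ (the best single pulse) | $1.0044$ |
| $0.62,\ -0.20,\ 0.61$ | $0.99994$ |
| $0.63,\ -(1-\frac{j}{100}),\ 0.62,\ -(0.20+\frac{j}{100}),\ 0.61$, with $0\le j\le40$ | $0.99994+2\cdot10^{-6}j$ |

Increasing $j$ by one switches one grid cell on and another off. The two cells lie in adjacent columns, so their masses differ by only $2N^{-3}$. The choice $j=30$ hits the target exactly. For the constant weight with the same range, every reachable remnant is a multiple of $2\cdot10^{-4}$, whatever the number of pulses.

## VII. Conclusions

The staircase memory lets the remnant be set much more finely than the pulse amplitudes. The counting bound $r_k\le k$ is attained by smooth weights that vanish to infinite order on the axes, and by generic positive $C^1$ weights in the sense of Theorem 4.3. Among positive analytic weights, exactly the polynomials have bounded exponents.

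These results are asymptotic in $N$ and concern the ideal Preisach model with exactly repeatable amplitude levels. Theorems 4.3 and 5.2 prove that good pulse trains exist, but give no fast way to find them. For a prescribed positive analytic weight that is not a polynomial, the gap between $\lfloor\sqrt k/4\rfloor$ and $k$ remains open.
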